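# Tree Bounds for Sums of Bernoulli Random Variables Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padmanabhan and Natarajan showed that a linear program gives the tight bound on the probability that at least $k$ of $n$ Bernoulli variables equal one, when bivariate marginals are specified on a tree. We ask whether linear optimization can be avoided, as it can with univariate marginals or on a star. Already on a series graph, the bound is as hard as linear programming. From an integer system $Ax=b$, $0\le x\le 1$, of size $N$, we construct marginals for $n=N^{1+o(1)}$ fair Bernoulli variables such that the bound for $k=n/2$ equals one exactly when the system is feasible. The extremal distributions then reproduce its solution polytope. It follows that deciding whether the bound equals one is P-complete, that high-accuracy algorithms for the bound transfer to linear feasibility with the same exponent, and that the bound can have denominator $2^{n^{1-o(1)}}$ on data with polynomial denominators. The reduction extends to every tree of maximum degree $\Delta$ with $n\ge \Delta N^{2+o(1)}$, and to sums of three integer valued variables with only univariate marginals.

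**Key words:** probability bounds, trees, linear optimization, joint mixability

## 1. Introduction

Counts of defaults, of failed components and of rejected hypotheses are sums of dependent Bernoulli variables whose joint law is seldom known. Let $\tilde c_1,\dots,\tilde c_n$ be such variables, indexed by the nodes of a tree $T=(V,E)$, and let $S=\sum_i\tilde c_i$. Let $\Theta$ be the set of joint distributions satisfying
$$\mathbb P(\tilde c_i=1)=p_i\quad(i\in V),\qquad \mathbb P(\tilde c_i=\tilde c_j=1)=p_{ij}\quad((i,j)\in E).$$
The tight bounds on the tail probability are
$$U(k)=\max_{\theta\in\Theta}\mathbb P_\theta(S\ge k),\qquad L(k)=\min_{\theta\in\Theta}\mathbb P_\theta(S\ge k).$$
Padmanabhan and Natarajan (2019, Theorem 2) compute $U(k)$ by a linear program of polynomial size. They observe that its constraints closely follow the recursion that evaluates $\mathbb P(S\ge k)$ under conditional independence. This suggests that $U(k)$ might also have a recursion or a closed form. We show that any exact method for $U(k)$ must be able to solve general linear programs.

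### 1.1. Tree Graphs

The two basic trees are the star and the series graph (the path). The star has a closed form. With only univariate probabilities $q_{(1)}\le\dots\le q_{(m)}$, the tight bound for $1\le k\le m$ is
$$R_k(q)=\min\Big(1,\ \min_{0\le t<k}\ \frac1{k-t}\sum_{j=1}^{m-t}q_{(j)}\Big)$$
(Rüger 1978, Morgenstern 1980). Put $R_0=1$, and $R_k=0$ for $k>m$. On a star with center 1, the laws of the leaves given $\tilde c_1=1$ and given $\tilde c_1=0$ can be chosen separately. Hence
$$U(k)=p_1R_{k-1}\Big(\big(\tfrac{p_{1j}}{p_1}\big)_j\Big)+(1-p_1)R_k\Big(\big(\tfrac{p_j-p_{1j}}{1-p_1}\big)_j\Big),\tag{1}$$
where a term of weight zero is omitted. This is the conditioning method of Rüschendorf (1991). If the data are multiples of $1/Q$, the denominator of (1) is at most $k^2Q$.

We prove that the series graph is entirely different, even when every $p_i=1/2$ and $k=n/2$ (Theorem 2). A similar reduction applies to every tree that contains many large disjoint subtrees (Theorem 3).

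### 1.2. Related Results

On general graphs, tight bounds are NP-hard even for $k=1$ (Kaski, Mannila and Mohapatra 2026). With univariate marginals only, the sum of two arbitrary variables has an explicit bound (Makarov 1981, Rüschendorf 1982). For many variables with values written in binary, the problem is NP-hard (Kreinovich and Ferson 2006). For small integer values it is solvable by linear optimization (Padmanabhan et al. 2021).

Marginals that admit a constant sum are called jointly mixable (Wang and Wang 2016). Deciding this is NP-complete when the coupling must be a rearrangement of given lists (Garey and Johnson 1979, Haus 2015). That hardness comes from integrality, which is absent here.

The closest results show that certain special linear programs are as hard as all of them. They cover two-commodity flow (Itai 1978; Ding, Kyng and Zhang 2022), three-way transportation (De Loera and Onn 2006) and fractional three-dimensional matching (Průša and Werner 2019). In the last two problems, an instance lists the triples that may carry mass or prescribes two-dimensional margins. In our problem, the only restriction on a triple is that its entries add up to a given number. The difficulty is to encode an arbitrary system in this way with integers of nearly linear magnitude. To our knowledge, no hardness result for tree bounds was known.

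**Table 1.** Tight bounds on the tail probability of a sum.

| Variables | Information | Result |
|---|---|---|
| Bernoulli | Univariate, or bivariate on a star | Closed form |
| Two, arbitrary | Univariate | Closed form |
| Bernoulli | Bivariate on a tree | Linear program (Padmanabhan and Natarajan 2019) |
| Fair Bernoulli | Bivariate on a series graph | As hard as linear programming (this paper) |
| Three, small integers | Univariate | As hard as linear programming (this paper) |

### 1.3. Overview of Approach

Consider a system
$$\Sigma:\qquad Ax=b,\quad x\in[0,1]^q,$$
with $A\in\mathbb Z^{r\times q}$ and $b\in\mathbb Z^r$. We assume $|b_i|\le\sum_j|a_{ij}|$, since otherwise $\Sigma$ is plainly infeasible. Every rational polytope takes this form after adding slack variables and changing coordinates affinely.

The *size* $N$ is $r+q$ plus the total number of binary digits of the nonzero $|a_{ij}|$. Write $\|A\|=\max(1,\max_{ij}|a_{ij}|)$. Let $P(\Sigma)$ be the solution set and let
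$$\delta(\Sigma)=\min_{x\in[0,1]^q}\|Ax-b\|_1$$
be the least residual. All implied constants are absolute.

Section 2 encodes $\Sigma$ in three marginal distributions. Each variable of $\Sigma$ becomes a cycle of zero-sum triples. To exclude all other triples, we combine the permutation network of Beneš (1965) with the digit-and-square encoding of Behrend (1946). The latter has been used in reductions to subset sum (Abboud et al. 2019). Section 3 transfers the construction to trees, and Section 4 treats related bounds.

## 2. Special Case of Three Integer Valued Random Variables

### 2.1. Reduction to a Simple System

Consider a system $Cw=d$, $w\in[0,1]^J$, with $d$ rational. Call it *simple* if:

- the entries of $C$ lie in $\{0,\pm1\}$;
- every row and every column has between one and three nonzero entries;
- $-n_i^-\le d_i\le n_i^+$, where $n_i^\pm$ counts the entries $\pm1$ in row $i$.

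We say that $\Sigma'$ *replaces* $\Sigma$ *with loss* $\Lambda$ if $P(\Sigma')$ is affinely isomorphic to $P(\Sigma)$ and
$$\delta(\Sigma')\le\delta(\Sigma)\le\Lambda\,\delta(\Sigma').$$

We will use the following *copying* operation twice. Take a system with $\nu$ nonzero coefficients, all equal to $\pm1$. Substitute for each variable several copies, joined along a tree by equations $w'-w''=0$, and let each old equation use one of the copies. At a point with total residual $\rho$, any two copies differ by at most $\rho$. Hence copying is a replacement with loss $1+\nu$.

**Lemma 1.** *A system $\Sigma$ of size $N$ can be replaced, with loss $O(N^4\|A\|)$, by a simple system with $O(N)$ rows and columns.*

*Proof:* Introduce variables $u_j,u_j'$ with $u_j+u_j'=1/N$, where $u_j$ represents $x_j/N$. Fix a row $i$. Let $\ell$ be the highest binary position used in that row, so that $2^\ell\le\|A\|$.

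Start with an accumulator variable $v$ and the equation $v=0$. For each position $l=0,\dots,\ell$, do the following.

1. If $l>0$, halve the accumulator: add $v'+v''=v$ and $v'=v''$, and continue with $v'$.
2. For each $j$ such that $a_{ij}>0$ has digit 1 in position $l$, add $v'=v+u_j$ and continue with $v'$.

The last accumulator is $v^+=2^{-\ell}\sum_j\max(a_{ij},0)u_j$. Build $v^-$ in the same way from the negative entries, and impose
$$v^+-v^-=2^{-\ell}b_i/N.$$
The right side has absolute value at most one. Altogether there are $O(N)$ variables and equations.

For $x\in[0,1]^q$, each accumulator is a sum of at most $N$ terms in $[0,1/N]$, so it lies in $[0,1]$. All equations then hold except possibly the last one for each row, whose residual is at most $|(Ax-b)_i|$. Thus the solution sets correspond affinely and $\delta$ does not increase.

Conversely, take a point with total residual $\rho$ and put $x_j=\min(1,Nu_j)$. Then $|u_j-x_j/N|\le\rho$. Compare each accumulator with the value determined by $x$. Every step increases the discrepancy by at most $2\rho$. Hence $|(Ax-b)_i|=O(N^2\|A\|\rho)$ for each row, and the loss is $O(N^3\|A\|)$.

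Finally, give each occurrence of a variable its own copy, and join the copies in a chain. The resulting system is simple, and the loss grows by a factor $O(N)$. ∎

### 2.2. Labels with Unique Sums

Call $(i,j)$ an *incidence* if $C_{ij}\neq0$. We need integer labels for the rows and columns such that the sum along each incidence has no other representation.

**Lemma 2.** *A simple system with at most $N_1\ge2$ rows and at most $N_1$ columns can be replaced, with loss $O(N_1)$, by a simple system with $O(N_1\sqrt{\log N_1})$ incidences and the following properties.*

*(i) Its rows have colors in $\{0,\dots,5\}$, and rows incident to a common column have different colors.*

*(ii) Its rows and columns have integer labels $s_i,t_j\in[0,R]$, with $R\le N_12^{O(\sqrt{\log N_1})}$. For every incidence $(i,j)$, every row $i'$ and every column $j'$,*
$$s_i+t_j=s_{i'}+t_{j'}\quad\Longrightarrow\quad(i',j')=(i,j).\tag{2}$$

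*Proof:* Let $m=\lceil\sqrt{\log_2N_1}\,\rceil$, and let $D$ be the least power of two with $D^m\ge N_1$. Then $D^m\le2^mN_1$ and $D\le2^{m+1}$. An *address* is a vector in $\{0,\dots,D-1\}^m$.

*Routing.* Every permutation $\pi$ of the addresses is a product $\pi_{2m-1}\cdots\pi_1$ of permutations that each alter only one digit (Beneš 1965). We recall the argument. For each address $u$, join the last $m-1$ digits of $u$ to those of $\pi(u)$. This gives a $D$-regular bipartite multigraph, whose edges can be properly colored with $D$ colors. Overwrite the first digit of $u$ by its edge color. Within each color, permute the remaining digits by induction. Then overwrite the first digit by that of $\pi(u)$. Since $D$ is a power of two, repeated Euler splitting finds the colorings in nearly linear time.

Give the rows distinct addresses, and do the same for the columns. Split the incidences greedily into five matchings. Extend each matching to a permutation $\pi$ taking column addresses to row addresses, and factor it as above.

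Replace each incidence $(i,j)$ by a path
$$j=j_0,\ i_1,\ j_1,\ \dots,\ i_{2m-1},\ j_{2m-1},\ i.$$
The new row $i_l$ is the equation $w_{j_{l-1}}-w_{j_l}=0$, and row $i$ now uses $j_{2m-1}$ in place of $j$. This is a copying operation. Give $i_l$ and $j_l$ the address obtained by applying $\pi_l\cdots\pi_1$ to the address of $j$. In the new incidence graph, the addresses of adjacent nodes differ in at most one digit. Each address belongs to at most $10m$ rows and at most $10m$ columns.

*Colors.* Give the old rows color 0. Give the at most three rows $i_1$ next to an old column different colors from $\{1,2,3\}$. Let the later rows on each path alternate between 4 and 5. This proves (i).

*Labels.* Let $u(v)$ be the address of a row or column $v$. The *tag* of $v$ records:

- its rank among the nodes of the same kind with the same address;
- every position in which $u(v)$ differs from the address of a neighbor, together with the digit of $u(v)$ in that position.

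There are at most $K=10m(mD+1)^3$ tags, which we encode by $0,\dots,K-1$. Associate with row $i$ and column $j$ the vectors
$$\big(u(i),\ \|u(i)\|_2^2,\ \mathrm{tag}(i),\ 0\big),\qquad\big(u(j),\ \|u(j)\|_2^2,\ 0,\ \mathrm{tag}(j)\big).$$
Read them as integers $s_i,t_j$ in the mixed radix $(2D,\dots,2D,\,2mD^2,\,K,\,K)$. No carry occurs in a sum $s_i+t_j$. We may take
$$R=(2D)^m\cdot2mD^2K^2=N_12^{O(m)}.$$

Suppose that $(i,j)$ is an incidence and $s_i+t_j=s_{i'}+t_{j'}$. Then $i'$ has the tag of $i$, and $j'$ has the tag of $j$. Also $u(i')+u(j')=u(i)+u(j)$, and the sums of the squared norms agree. By the parallelogram law,
$$\|u(i')-u(j')\|_2=\|u(i)-u(j)\|_2.$$
If $u(i)$ and $u(j)$ differ in some position, the tags force $i'$ and $j'$ to have the same two digits there. That position accounts for the whole distance. In every other position, $u(i')$ and $u(j')$ therefore agree, and their sum shows that they equal the common digit of $u(i)$ and $u(j)$. Thus $u(i')=u(i)$ and $u(j')=u(j)$. The ranks give $i'=i$ and $j'=j$. ∎

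### 2.3. Construction of the Marginals

For distributions $\mu_1,\mu_2,\mu_3$ on the integers, define
$$\gamma=1-\max\mathbb P(\xi_1+\xi_2+\xi_3=0),$$
where the maximum is over couplings with $\xi_a\sim\mu_a$. A nonnegative measure whose marginals are dominated by the $\mu_a$ extends to a coupling, by coupling the leftover marginals arbitrarily. So $1-\gamma$ is also the largest mass of such a measure on zero-sum triples.

**Theorem 1.** *Given $\Sigma$ of size $N$, one can construct in $N^{1+o(1)}$ arithmetic operations distributions $\mu_1,\mu_2,\mu_3$ on the integers in $[-H,H]$, where $H\le N2^{O(\sqrt{\log N})}$, with the following properties.*

*(a) Their means add up to zero. Their probabilities have a common denominator $(N\|A\|)^{O(1)}$.*

*(b) The couplings with $\xi_1+\xi_2+\xi_3=0$ almost surely form a polytope affinely isomorphic to $P(\Sigma)$.*

*(c) $\delta(\Sigma)/\Lambda\le\gamma\le\delta(\Sigma)$, where $\Lambda=(N\|A\|)^{O(1)}$.*

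*Proof:* Apply Lemmas 1 and 2, and let $Cw=d$ be the resulting system. Put $M=10^4$ and $g_i=4^{\mathrm{color}(i)}$. We define three families of integers, called atoms.

*Atoms.* Each row $i$ has three atoms
$$z_i^e=Ms_i+e\,g_i,\qquad e\in\{-1,0,1\}.$$

Let column $j$ be incident to rows $i_1,\dots,i_h$, where $1\le h\le3$. Starting from the empty set, insert $i_1,\dots,i_h$ one at a time, and then delete them in the same order. This gives a cyclic list of $2h$ distinct sets $O_l$, indexed modulo $2h$, with $O_0=\emptyset$. Let $i(l)$ be the row in which $O_{l-1}$ and $O_l$ differ, and put $o_l=\sum_{i\in O_l}g_i$. For each $l$, with $i=i(l)$, define
$$x_{j,l}=-Mt_j+o_l,\qquad
y_{j,l}=M(s_i+t_j)-\begin{cases}o_{l-1}&\text{if }C_{ij}=1,\\ o_l&\text{if }C_{ij}=-1.\end{cases}$$

By (2), the row labels are distinct, as are the column labels and the sums along incidences. By Lemma 2(i), different sets $O_l$ have different sums $o_l$. Hence the atoms in each family are distinct. All have absolute value at most $H=M(2R+1)$.

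*Solutions of $x+y=z$.* Suppose $x_{j',l'}+y_{j,l}=z_{i'}^e$, and let $i=i(l)$. Each atom is within $M/3$ of its displayed multiple of $M$, so $s_i+t_j=s_{i'}+t_{j'}$. By (2), $i'=i$ and $j'=j$.

What remains is an equation among distinct powers of 4, with integer coefficients of absolute value at most 2. All these coefficients must vanish. Thus $O_{l'}$ agrees with $O_l$ outside row $i$, and so $l'\in\{l-1,l\}$.

Both choices do give solutions. Call the one using $(x_{j,l},y_{j,l})$ *forward*, and the one using $(x_{j,l-1},y_{j,l})$ *backward*. The solutions belonging to column $j$ form a cycle of length $4h$. Along it, forward and backward solutions alternate, and consecutive ones share an $x$-atom or a $y$-atom.

Each incidence $(i,j)$ contributes two forward and two backward solutions, which use the following $z$-atoms.

| | Forward | Backward |
|---|---|---|
| $C_{ij}=1$ | $z_i^{1},\ z_i^{-1}$ | $z_i^0,\ z_i^0$ |
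| $C_{ij}=-1$ | $z_i^0,\ z_i^0$ | $z_i^{1},\ z_i^{-1}$ |

*Masses.* Give every $x$-atom and every $y$-atom mass 1. Give each of $z_i^{1}$ and $z_i^{-1}$ mass $n_i^-+d_i$, and give $z_i^0$ mass $2(n_i^+-d_i)$. These masses are nonnegative because the system is simple. Each family has total mass $W$, twice the number of incidences. After division by $W$, let $\mu_1,\mu_2,\mu_3$ be the laws of $x$, $y$ and $-z$.

For $w\in[0,1]^J$, let $\lambda_w$ put mass $w_j$ on every forward solution of column $j$ and mass $1-w_j$ on every backward solution. It gives each $x$-atom and each $y$-atom mass 1. By the table,
$$\lambda_w(z_i^{\pm1})=n_i^-+(Cw)_i,\qquad\lambda_w(z_i^0)=2\big(n_i^+-(Cw)_i\big).\tag{3}$$

For (a), note that the mean of $\mu_3$ does not depend on $d$, because the three atoms of a row are equally spaced. For $d=0$, the measure $\lambda_0/W$ is a zero-sum coupling. So the means add up to zero for every $d$. A common denominator is $WN2^\ell$, where $\ell$ is the highest binary position used in $A$.

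For (b), a measure on the solutions with the correct $x$- and $y$-marginals must alternate between $w_j$ and $1-w_j$ around each cycle. It therefore equals $\lambda_w$ for a unique $w$. By (3), its $z$-marginal is correct exactly when $Cw=d$.

For (c), the measure $\lambda_w$ exceeds the prescribed $z$-masses by $2\|Cw-d\|_1$ in total. Removing this excess gives $\gamma\le2\|Cw-d\|_1/W\le\|Cw-d\|_1$.

Conversely, restrict an optimal coupling to the solutions and multiply it by $W$. Every atom then falls short of its prescribed mass by at most $W\gamma$. Let $w_j$ be the mass of the forward solution with $l=1$ in column $j$. A cycle has at most 12 solutions, and consecutive masses add up to a number in $[1-W\gamma,1]$. So every mass is within $11W\gamma$ of its value under $\lambda_w$. The atom $z_i^1$ belongs to at most three solutions, and (3) gives $|(Cw-d)_i|\le34W\gamma$. There are at most $W/2$ rows, so
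$$\|Cw-d\|_1\le17W^2\gamma.$$
Including the losses from Lemmas 1 and 2 proves (c). Each step of the construction takes $N^{1+o(1)}$ operations. ∎

## 3. Probability Bounds with Trees

We pass from equality to a tail probability by fixing the mean. If $S\ge0$ is integer valued and $\mathbb ES=k$, then
$$\mathbb P(S>k)\le\mathbb E(S-k)^+=\mathbb E(k-S)^+\le k\,\mathbb P(S<k).$$
Consequently,
$$\mathbb P(S\ne k)\le(k+1)\,\mathbb P(S<k).\tag{4}$$

### 3.1. Reduction for a Series Graph

The following is our main result.

**Theorem 2.** *Given $\Sigma$ of size $N$, one can construct in $N^{1+o(1)}$ arithmetic operations an even $n\le N2^{O(\sqrt{\log N})}$ and consistent marginals on the series graph with $n$ nodes. All $p_i$ equal $1/2$, and the data have a common denominator $(N\|A\|)^{O(1)}$. For $k=n/2$, the following hold.*

*(a) $\delta(\Sigma)/\Lambda\le1-U(k)\le\delta(\Sigma)$, where $\Lambda=(N\|A\|)^{O(1)}$. In particular, $U(k)=1$ if and only if $\Sigma$ is feasible.*

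*(b) The distributions in $\Theta$ with $\mathbb P(S\ge k)=1$ form a polytope affinely isomorphic to $P(\Sigma)\times P(\Sigma)$. Those invariant under $c\mapsto\mathbf 1-c$ form a copy of $P(\Sigma)$.*

*Proof:* Take $\mu_1,\mu_2,\mu_3$ and $H$ from Theorem 1. Put $B=13H$ and $n=10B$. Say that edge $i$ *flips* if $\tilde c_i\ne\tilde c_{i+1}$. Prescribe the flip probabilities
$$\phi_{B+v}=\mu_1(v),\qquad\phi_{3B-v}=\mu_2(v),\qquad\phi_{7B+v}=\mu_3(v)\qquad(|v|\le H),$$
and $\phi_i=0$ for all other edges. That is, set $p_i=1/2$ and $p_{i,i+1}=(1-\phi_i)/2$. We call the three ranges of edges *windows*.

If the flips occur exactly at $B+\xi_1$, $3B-\xi_2$ and $7B+\xi_3$, then
$$S-k=(2\tilde c_1-1)(\xi_1+\xi_2+\xi_3).\tag{5}$$
Given a coupling of the $\mu_a$, place the flips in this way and let $\tilde c_1$ be an independent fair coin. This yields a member of $\Theta$, so $1-U(k)\le\gamma$.

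For the converse, let $\theta\in\Theta$ and $\eta=\mathbb P_\theta(S<k)$. Since $\mathbb ES=k$, inequality (4) gives $\mathbb P(S\ne k)\le(k+1)\eta$.

Almost surely, $2\tilde c_i-1$ is constant on each of the four stretches of nodes outside the windows. Denote these signs by $\sigma_0,\dots,\sigma_3$. The windows have $6H$ interior nodes in total, so
$$\big|\,2(S-k)-B(\sigma_0+2\sigma_1+4\sigma_2+3\sigma_3)\,\big|\le12H<B.$$
Thus $S=k$ forces $\sigma_0+2\sigma_1+4\sigma_2+3\sigma_3=0$. The only solutions are $\pm(1,-1,1,-1)$. Hence, on the event $S=k$, the number $F_a$ of flips in window $a$ is odd for each $a$.

Since $\mathbb EF_a=1$,
$$1\ge\mathbb P(S=k)+2\,\mathbb P(S=k,\ F_a\ge3).$$
So the event that $S=k$ and every window has exactly one flip has probability at least $1-\frac52(k+1)\eta$. On this event, (5) shows that the flip positions give a zero-sum triple. The resulting measure on triples has marginals dominated by the $\mu_a$. Therefore
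$$1-U(k)\le\gamma\le\tfrac52(k+1)\big(1-U(k)\big),$$
and (a) follows from Theorem 1(c).

If $\eta=0$, there is almost surely one flip per window, and $\tilde c_1$ determines the direction of each flip. Each direction has probability $\phi_i/2$ at edge $i$. Hence the laws of the triple given $\tilde c_1=0$ and given $\tilde c_1=1$ are both zero-sum couplings. Conversely, any two such couplings define a member of $\Theta$ with $S=k$ almost surely. This member is invariant under complementation exactly when the two couplings coincide. Theorem 1(b) now gives (b). ∎

### 3.2. Reduction for General Trees

A long path is not needed if we allow unequal univariate probabilities.

**Theorem 3.** *There is a function $\kappa=\kappa(N)\le N2^{O(\sqrt{\log N})}$ with the following property. Suppose that $T$ contains $\kappa$ vertex-disjoint subtrees, each with at least $\kappa$ nodes. Then for every $\Sigma$ of size $N$, there are consistent marginals on $T$ and a threshold $k$ such that*
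$$\delta(\Sigma)/(N\|A\|)^{O(1)}\le1-U(k)\le\delta(\Sigma).$$
*The distributions in $\Theta$ with $\mathbb P(S\ge k)=1$ form a polytope affinely isomorphic to $P(\Sigma)$. The hypothesis holds for every tree with maximum degree $\Delta$ and $n\ge\Delta\kappa^2$.*

*Proof:* Apply Theorem 1, and let $\kappa$ be 49 times its upper bound on $H$. Put $B=4H$, $k=31B$ and $(\alpha_1,\alpha_2,\alpha_3)=(9,10,12)$.

The adjacency graph of the given subtrees is a forest, so at least half of them are pairwise nonadjacent. There are at most $9H$ pairs $(a,v)$ with $\mu_a(v)>0$. Assign to each pair a different one of these subtrees, and choose within it a connected *piece* with exactly $\alpha_aB+v\le49H$ nodes. Set $p_i=p_{ij}=\mu_a(v)$ on the nodes and edges of that piece. Set all other $p_i$ and $p_{ij}$ to zero.

Under any $\theta\in\Theta$, each piece is entirely zero or entirely one, and all other nodes are zero. Theorem 1(a) gives $\mathbb ES=k$.

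Suppose $S=k$. Every piece has more than $8B$ nodes, so at most three pieces equal one. Their offsets $v$ total less than $B$ in absolute value. Their coefficients $\alpha_a$ must therefore add up to 31, which is possible only as $9+10+12$. So exactly one piece of each type equals one, and the offsets add up to zero.

By (4), $\gamma\le(k+1)(1-U(k))$. Conversely, a coupling defines a member of $\Theta$ by setting its three pieces to one, so $1-U(k)\le\gamma$. These two maps identify the distributions having $S=k$ almost surely with the zero-sum couplings. Theorem 1 gives the claims.

For the last assertion, root $T$ and repeatedly remove a minimal rooted subtree with at least $\kappa$ nodes. Each removal takes at most $1+\Delta(\kappa-1)\le\Delta\kappa$ nodes. Hence at least $\kappa$ removals are possible. ∎

### 3.3. Comparison with Closed Forms and Recursions

**Corollary 1.** *Deciding whether $U(k)=1$ is P-complete under logarithmic-space reductions. This holds on series graphs with $p_i=1/2$ and $k=n/2$, and also on complete binary trees.*

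*Proof:* Membership in P follows from Padmanabhan and Natarajan (2019, Theorem 2).

For hardness, use the standard encoding of circuit evaluation (see Dobkin, Lipton and Reiss 1979). Fix the inputs, and require the output to be 1. A NOT gate is the equation $x_g+x_f=1$. An AND gate consists of
$$x_g\le x_f,\qquad x_g\le x_{f'},\qquad x_g\ge x_f+x_{f'}-1,$$
with slack variables in $[0,1]$.

A polynomial increase in size is now harmless, so we bypass the routing in Lemma 2. Subdivide each incidence once, color the rows as before, and use $t_j=j$ and $s_i=i|J|$ for $0\le j<|J|$. These labels satisfy (2). All remaining steps use logarithmic space. In a complete binary tree, the pieces can be taken as breadth-first initial segments of the subtrees rooted at a fixed depth. ∎

By contrast, the conditionally independent probability on a series graph is a sum of coefficients of a product of $2\times2$ polynomial matrices. It can therefore be computed in NC. Unless $\mathrm{P}=\mathrm{NC}$, no efficiently parallelizable recursion computes $U(k)$.

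**Corollary 2.** *Let $a\ge1$. Suppose that $U(k)$ can be computed within $\varepsilon$ on series graphs, for data that are multiples of $1/Q$, in time $n^a\log^{O(1)}(nQ/\varepsilon)$. Then, for $0<\varepsilon\le1/2$, one can distinguish a feasible system $\Sigma$ from one with $\delta(\Sigma)\ge\varepsilon$ in time $N^{a+o(1)}\log^{O(1)}(\|A\|/\varepsilon)$.*

*Proof:* Apply Theorem 2 and compute $U(k)$ within $\varepsilon/(3\Lambda)$. ∎

The next consequence needs no complexity assumption.

**Corollary 3.** *For infinitely many $n$, there are marginals on the series graph, with $p_i=1/2$ and common denominator $n^{O(1)}$, such that*
$$0<1-U(n/2)\le2^{-n^{1-o(1)}}.$$
*In particular, $U(n/2)$ has denominator at least $2^{n^{1-o(1)}}$. On any tree, if the data are multiples of $1/Q$, the denominator of $U(k)$ is at most $(2n)^nQ$.*

*Proof:* Consider the system $x_1=1$, $2x_{l+1}=x_l$ for $1\le l<m$, and $x_m=0$. It has size $O(m)$ and satisfies $0<\delta\le2^{1-m}$. Theorem 2 gives the first claim, with $m\le n\le m^{1+o(1)}$.

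For the upper bound, $\Theta$ is defined by nonnegativity and $2n$ equations with coefficients in $\{0,1\}$. Apply Cramer's rule and Hadamard's inequality to an optimal basic solution. ∎

Thus the worst-case denominator has $n^{1+o(1)}$ binary digits on a series graph with polynomially bounded $Q$, against $O(\log n)$ digits in (1). No formula with small denominators, such as Rüger's, extends to series graphs.

## 4. Generalizations

### 4.1. Lower Bound and Order Statistics

For the data in Theorem 2, complementation maps $\Theta$ onto itself. Hence
$$L(n/2+1)=1-U(n/2).$$
It is therefore P-complete to decide whether the marginals force a strict majority to occur with positive probability.

For real variables, put $\tilde c_i=\mathbb 1\{\tilde X_i\le x\}$. The event $S\ge k$ then says that the $k$th smallest variable is at most $x$. So the corollaries also apply to the order statistic bounds of Padmanabhan and Natarajan (2019, Section 4.3). They apply already to the sample median, evaluated at a common median of the marginals.

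### 4.2. Sums of Three Discrete Random Variables

For the distributions in Theorem 1, let $U_3$ be the largest possible value of $\mathbb P(\xi_1+\xi_2+\xi_3\ge0)$. Applying (4) to $\xi_1+\xi_2+\xi_3+3H$ gives
$$\gamma/(3H+1)\le1-U_3\le\gamma.$$
The proofs of Corollaries 1–3 therefore apply with $H$ in place of $n$. In particular, joint mixability of three distributions, given as probability vectors on the integers in $[-H,H]$, is P-complete. So is deciding whether $U_3=1$. Since two summands have an explicit bound, three is the smallest number for which this happens.

### 4.3. Scope of the Results

Our reductions concern exact and high-accuracy computation, and they use edges on which some pairs of values have probability zero. They do not exclude fast algorithms with a fixed additive error. Theorem 3 is a sufficient condition for hardness, and we have not proved a converse beyond the star. It remains open whether every tree without many large disjoint subtrees admits a simpler method.
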